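# What Reconstruction Advantage Can Certify: The Limits of Advantage-Based Auditing in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction advantage (RAD) measures disclosure risk as attack success minus a resampled baseline. It has been proposed both for calibrating differentially private mechanisms and for auditing them. We ask what the values of RAD, over all priors, goals and auxiliary knowledge, determine about a mechanism.

We first characterize when one mechanism has at least the RAD of another in every threat model. We then show that, when the other records are fixed, the largest privacy budget that advantages can certify is exactly
$$\ln\frac{\sum_\theta\max_z P(\theta\mid z)}{\sum_\theta\min_z P(\theta\mid z)},$$
and that two attacks attain it. Varying the other records gains at most a universal constant factor, whatever the sizes of the dataset, the domain and the output space. For large budgets the optimal factor lies between $2$ and $5/2$.

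## 1. Introduction

Differential privacy (DP) is increasingly explained through the attacks it prevents. Guerra-Balboa, Sauer, Arcolezi and Strufe [1] introduced *reconstruction advantage* (RAD) for this purpose. It extends the membership and attribute advantages of [2] to the reconstruction attacks of [3], with arbitrary auxiliary knowledge. Its baseline removes the success that an attacker would have had without the target's participation.

In [1], RAD is used in two directions. Upper bounds turn a privacy budget $\varepsilon$ into a risk. Inverting them turns a measured risk into an empirical budget. For generalized randomized response, this inversion returns $\varepsilon$ exactly. Since RAD covers so many threat models, one might expect some choice of prior, goal and auxiliary knowledge to do the same for every mechanism. This leads to our question:

> If an auditor knows the RAD of a mechanism in every threat model, how large a privacy budget can the auditor prove?

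Subtracting the baseline turns out to lose information. Randomized response has the same RAD, in every threat model, as a mechanism that sometimes openly publishes the record. We determine exactly what is lost when the other records, called the *background*, are fixed. This settles the local model.

The central model is harder. The measurements on each background may be explained by some private mechanism, while these explanations are incompatible with each other. We show that one mechanism explains all of them, at the cost of a constant factor in the budget.

Our contributions are the following.

- We prove a Blackwell-type theorem for RAD. Domination in every threat model is equivalent to post-processing followed by the addition of an input-independent signed measure (Theorem 1, Corollary 2).
- We find the exact budget certifiable from one background, and a two-attack audit that attains it (Theorem 3). Its value is never below that of the black-box audit of [1], and no other use of advantages on that background improves it.
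- We show that if each background certifies at most $\varepsilon$, all backgrounds together certify at most $\min\{27\varepsilon,\frac52\varepsilon+6\}$ (Theorem 4). Corollary 6 gives a version for approximate DP.
- We construct mechanisms for which all backgrounds together certify $2\varepsilon-7$ (Theorem 7). A multiplicative loss is therefore necessary.

## 2. Background

### 2.1. Differential Privacy

Records lie in a finite set $\mathcal Z$ of size $m\ge2$. Two datasets in $\mathcal Z^n$ are neighbors if they differ in one position. A mechanism $\mathcal M$ with outputs in $\Theta$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. Its *budget* is the least $\varepsilon\in[0,\infty]$ for which this holds with $\delta=0$. Output sets are finite unless stated otherwise.

A *background* $b$ consists of a position and values for the other $n-1$ records. It turns $\mathcal M$ into a *channel* $\mathcal M_b$, that is, a stochastic matrix with rows indexed by the remaining record. We write $P_z=P(\cdot\mid z)$ for a row of a channel $P$, and $PK$ for its post-processing by a kernel $K$. Put
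$$\overline P(\theta)=\max_zP(\theta\mid z),\qquad \underline P(\theta)=\min_zP(\theta\mid z),$$
$$U(P)=\sum_\theta\overline P(\theta),\qquad \tau(P)=\sum_\theta\underline P(\theta).$$
Then $\tau(P)\le1\le U(P)$.

### 2.2. Reconstruction Advantage

A target is a pair $v=(z,s)$. The mechanism reads $z$, while $s$ ranges over a finite set of attributes that it does not read. A *threat model* $T$ specifies this set, a prior $\pi$ on targets, an auxiliary knowledge map $a$, an error function $\ell$ and a threshold $\eta$. Following [1], the advantage of an attack $A$ is
$$\mathrm{adv}_T(A,P)=\sum_{v,v',\theta}\pi(v)\pi(v')\bigl(P(\theta\mid z)-P(\theta\mid z')\bigr)\Pr\bigl[\ell(v,A(\theta,a(v)))\le\eta\bigr].\tag{1}$$
Let $\mathrm{RAD}_T(P)$ be its maximum over $A$. Allowing unread attributes strengthens our impossibility results, and the optimal audit will not use them.

An attack that ignores $\theta$ has advantage zero, so $\mathrm{RAD}_T\ge0$. Equation (1) also gives
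$$|\mathrm{RAD}_T(P)-\mathrm{RAD}_T(P')|\le2\max_z\mathrm{TV}(P_z,P'_z).\tag{2}$$

### 2.3. Certifiable Budgets

A channel $Q$ *dominates* $P$ if $\mathrm{RAD}_T(Q)\ge\mathrm{RAD}_T(P)$ for every $T$.

The evidence in an advantage-based audit is a list of backgrounds and threat models, with the advantage achieved in each. This evidence refutes $\varepsilon$-DP only if no $\varepsilon$-DP mechanism allows advantages that large. The following quantities therefore describe an auditor with optimal attacks and unlimited samples.

**Definition.** For a channel $P$ and a mechanism $\mathcal M$, let
$$\begin{aligned}
\varepsilon_{\rm RAD}(P)&=\inf\{\varepsilon:\text{some $\varepsilon$-DP channel dominates }P\},\\
\varepsilon_{\rm loc}(\mathcal M)&=\max_b\varepsilon_{\rm RAD}(\mathcal M_b),\\
\varepsilon_{\rm all}(\mathcal M)&=\inf\{\varepsilon:\text{some $\varepsilon$-DP $\mathcal N$ has $\mathcal N_b$ dominating $\mathcal M_b$ for all }b\}.
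\end{aligned}$$

Clearly $\varepsilon_{\rm loc}\le\varepsilon_{\rm all}$, and both are at most the true budget.

## 3. Review of Related Work

**Attack-based bounds.** The works [1–5] bound attack performance in terms of privacy parameters. Their tightness results concern whether some mechanism attains a bound. We instead fix an arbitrary mechanism and ask how much all valid bounds can prove about it. To our knowledge, this has not been determined for RAD.

**DP auditing.** The black-box audit of [1] measures the advantage $\gamma$ of exact reconstruction under a uniform prior, and reports
$$\tilde\varepsilon=\ln\frac{1+m\gamma}{1-m\gamma/(m-1)}.\tag{3}$$
For two records, this is the familiar relation between total variation and $\varepsilon$; see [6]. The experiments in [1] invert mechanism-specific formulas instead. That method assumes that the implementation belongs to a known family, so our limits do not apply to it. They also do not apply to audits that retain both error rates of an attack [7, 8].

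**Comparison of channels.** Blackwell's theorem [9] identifies superiority in all decision problems with post-processing. Gonze et al. [10] recently used that order to compare local DP protocols. Theorem 1 adapts the classical separation proof to RAD, where it gives a different order.

The numbers $\ln U$ and $-\ln\tau$ are the maximal leakage and maximal cost leakage of Issa, Wagner and Kamath [11], who relate each to local DP. Makur and Singh [12] study $U$ and $\tau$ as Doeblin coefficients, including their meaning as extreme guessing probabilities. The normalized measure $\underline P/\tau$ is the privacy blanket of [13]. The inequality $U\le e^\varepsilon\tau$ for $\varepsilon$-DP channels is immediate. The new content of Theorem 3 is that advantages imply nothing stronger.

**Techniques.** Section 6 uses the representation of a distribution by the region under its graph, as in correlated sampling [14] and the Poisson functional representation [15]. It also uses random parities, as in [16]. Such sampling tools have been used to convert between stability notions [17] and to compress DP mechanisms [18]. Those transformations preserve accuracy or output distributions, whereas ours must supply every attack advantage on every background. The proof of Theorem 7 uses the energy-increment argument of Frieze and Kannan [19].

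## 4. Comparing Mechanisms by Reconstruction Advantage

Call a channel $Q$ a *shift* of $P$ if $Q(\theta\mid z)-P(\theta\mid z)$ does not depend on $z$. Output sets are padded with zero columns when necessary. More generally, say that $Q$ *emulates $P$ at strength* $\rho\ge0$ if some kernel $K$ and real function $c$ satisfy
$$(QK)(\theta\mid z)=\rho P(\theta\mid z)+c(\theta)\qquad\text{for all }z,\theta.$$

The expression (1) is linear in $P$ and vanishes on matrices with equal rows. Hence every attack has the same advantage against $P$ and against any shift of $P$. Likewise, emulation at strength $\rho$ implies
$$\mathrm{RAD}_T(Q)\ge\rho\,\mathrm{RAD}_T(P)\qquad\text{for every }T.\tag{4}$$
The next theorem shows that shifts account for everything RAD fails to detect.

**Theorem 1 (Comparison).** *Let $P$ be a channel with output set $\Theta$. Let $\mathcal C$ be a nonempty class of channels that is closed under post-processing, and whose members with output set $\Theta$ form a closed convex set $\mathcal C_\Theta$. The following are equivalent.*

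1. *$\mathrm{RAD}_T(P)\le\sup_{Q\in\mathcal C}\mathrm{RAD}_T(Q)$ for every $T$.*
2. *This inequality holds whenever the attacker has no auxiliary knowledge and must guess $s$ exactly.*
3. *$\mathcal C_\Theta$ contains a shift of $P$.*

*Proof.* We have seen that 3 implies 1, and 1 includes 2.

Suppose that 3 fails, and let $V$ be the space of matrices with equal rows. Since $\mathcal C_\Theta$ is compact, $\mathcal C_\Theta+V$ is closed and convex, and it does not contain $P$. Thus some matrix $g$ satisfies
$$\langle g,P\rangle>\sup\{\langle g,Q\rangle:Q\in\mathcal C_\Theta+V\}.$$
The supremum is finite, so every column of $g$ sums to zero. After scaling $g$ by a small positive number,
$$\pi(z,s)=\frac1{m|\Theta|}+g(z,s),\qquad (z,s)\in\mathcal Z\times\Theta,$$
is a prior under which $s$ is uniform.

An attack on a channel $Q$ is a kernel $K$ into $\Theta$. It guesses $s$ with probability $1/|\Theta|+\langle g,QK\rangle$, and its baseline is $1/|\Theta|$. Its advantage is therefore $\langle g,QK\rangle$. If $Q\in\mathcal C$, then $QK\in\mathcal C_\Theta$. The identity attack on $P$ has advantage $\langle g,P\rangle$, which exceeds the supremum of these values. So 2 fails. ∎

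Taking $\mathcal C$ to consist of the post-processings of one channel gives the following.

**Corollary 2.** *A channel $Q$ dominates $P$ if and only if some post-processing of $Q$ is a shift of $P$.*

One may also take $\mathcal C$ to be the class of $(\varepsilon,\delta)$-DP channels. Advantages on one background then refute $(\varepsilon,\delta)$-DP exactly when no shift satisfies it, which is a linear feasibility problem. Whenever they do refute it, a single threat model suffices.

## 5. Auditing with One Background

Consider two threat models, each with a uniform prior on $\mathcal Z$ and no auxiliary knowledge. In *reconstruction*, the attacker must name the record. In *exclusion*, the attacker must name a value different from the record. Denote their RAD values by $\gamma_+$ and $\gamma_-$.

**Theorem 3 (Exact auditing limit).** *For every channel $P$,*
$$\varepsilon_{\rm RAD}(P)=\ln\frac{U(P)}{\tau(P)}=\ln\frac{1+m\gamma_+}{1-m\gamma_-},\tag{5}$$
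*with value $\infty$ when $\tau(P)=0$. If the rows of $P$ are not all equal, then every $\varepsilon\in[\varepsilon_{\rm RAD}(P),\infty]$ is the budget of some shift of $P$.*

*Proof.* Under the uniform prior, the probability that a guess equals the record has maximum $U/m$ and minimum $\tau/m$. These are attained by choosing a largest or a smallest entry in the observed column. The guess equals an independent record with probability $1/m$. Hence
$$\gamma_+=(U-1)/m,\qquad\gamma_-=(1-\tau)/m.$$

If $Q$ dominates $P$, it follows that $U(Q)\ge U(P)$ and $\tau(Q)\le\tau(P)$. If $Q$ is also $\varepsilon$-DP, summing $\overline Q\le e^\varepsilon\underline Q$ over outputs gives $U(P)\le e^\varepsilon\tau(P)$. This proves the lower bound.

A channel with equal rows is $0$-DP, so assume that $U>\tau$. For $\varepsilon\ge\ln(U/\tau)$, add an output $\bot$ and define
$$Q(\theta\mid z)=P(\theta\mid z)-\underline P(\theta)+\frac{\overline P(\theta)-\underline P(\theta)}{e^\varepsilon-1},\qquad Q(\bot\mid z)=\tau-\frac{U-\tau}{e^\varepsilon-1}.\tag{6}$$
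The fractions are zero when $\varepsilon=\infty$. The rows sum to one, and $Q(\bot\mid z)\ge0$ by the choice of $\varepsilon$. So $Q$ is a shift of $P$. In each nonconstant column, the ratio of the largest to the smallest entry is exactly $e^\varepsilon$. ∎

The theorem has three consequences.

First, (5) improves on (3). Summing $\overline P+(m-1)\underline P\le\sum_zP_z$ over outputs gives $\gamma_-\ge\gamma_+/(m-1)$. Formula (3) is what results from substituting this bound for a measurement of $\gamma_-$.

Second, when all entries of $P$ are positive,
$$e^{\varepsilon_{\rm RAD}(P)}=\sum_\theta\frac{\underline P(\theta)}{\tau}\cdot\frac{\overline P(\theta)}{\underline P(\theta)}.$$
RAD thus certifies the *average* of the worst likelihood ratio under the privacy blanket, whereas DP bounds its *maximum*. The two agree exactly when every output attains the full privacy loss.

Third, the shift (6) with $\varepsilon=\infty$ can be post-processed back into $P$, by replacing $\bot$ with a sample from the blanket. It is therefore at least as useful as $P$ and meets every RAD constraint that $P$ meets. Yet it has no finite budget.

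**Example 1 (Randomized response).** Suppose that $P$ publishes the record with probability $\gamma$ and outputs $\bot$ otherwise. Then $\varepsilon_{\rm RAD}(P)=\ln\bigl(1+m\gamma/(1-\gamma)\bigr)$. Generalized randomized response with this budget is a shift of $P$, so no advantage separates the two.

**Example 2 (Optimized unary encoding).** This mechanism sets the bit of the true record to one with probability $1/2$. It sets every other bit to one with probability $q=1/(e^\varepsilon+1)$, independently. With $p=1-q$, summing column maxima and minima gives
$$U=\frac{1-(p-q)p^{m-1}}{2q},\qquad\tau=\frac{1+(p-q)q^{m-1}}{2p}.$$
The first formula also appears in [10]. As $m\to\infty$, (5) tends to the true budget $\varepsilon$, while (3) tends only to $\ln((e^\varepsilon+1)/2)$.

For fixed $m$, we have $U\le(m+1)/2$ and $\tau\ge1/2$. Advantages therefore never certify more than $\ln(m+1)$. For the Porto domain of [1], where $m=3052$, this ceiling is about $8.02$.

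**Example 3 (Additive noise).** The proof of Theorem 3 applies to densities, with integrals in place of sums. Consider a query with values in $[0,1]$, including both endpoints. Laplace noise of scale $1/\varepsilon$ gives $\tau=e^{-\varepsilon/2}$ and $U\le1+\varepsilon/2$. Hence
$$\varepsilon_{\rm RAD}\le\varepsilon/2+\ln(1+\varepsilon/2),$$
and a true budget of $10$ cannot be certified beyond $6.8$.

Gaussian noise of standard deviation $\sigma$ gives $\tau=2\Phi(-1/(2\sigma))$ and $U\le1+1/(\sigma\sqrt{2\pi})$, where $\Phi$ is the standard normal distribution function. For $\sigma=1$, all advantages equal those of a pure $0.82$-DP channel.

## 6. Auditing with All Backgrounds

Suppose that all backgrounds give the same channel up to relabeling outputs, as for a noisy sum. Applying (6) independently to each record then shows that $\varepsilon_{\rm all}=\varepsilon_{\rm loc}$. In general, the shifts for different backgrounds need not fit together.

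**Example 4.** Let $n=2$ and $m=3$. Let $\mathcal M(z_1,z_2)$ publish entry $(z_1,z_2)$ of
$$\begin{pmatrix}A&B&A\\B&B&C\\A&C&C\end{pmatrix}$$
with probability $\gamma\in(0,1)$, and output $\bot$ otherwise. Every row and column has two symbols, so $\gamma=\tanh(\varepsilon_{\rm loc}/2)$.

A dominating mechanism must have total variation at least $\gamma$ along each edge of the cycle $11,12,13,23,21$. If it were $\varepsilon_{\rm loc}$-DP, every likelihood ratio along these edges would equal $e^{\pm\varepsilon_{\rm loc}}$. Five such ratios cannot multiply to one.

Such obstructions never cost more than a constant factor. Define
$$\Gamma(\varepsilon)=\begin{cases}9\varepsilon,&\varepsilon\le1/4,\\ \frac52\varepsilon+6,&\varepsilon>1/4,\end{cases}$$
so that $\Gamma(\varepsilon)\le\min\{27\varepsilon,\frac52\varepsilon+6\}$.

**Theorem 4 (From one background to all).** *For all $n$, $\mathcal Z$, $\Theta$ and every mechanism $\mathcal M$,*
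$$\varepsilon_{\rm loc}(\mathcal M)\le\varepsilon_{\rm all}(\mathcal M)\le\Gamma(\varepsilon_{\rm loc}(\mathcal M)).$$
*Moreover, for each $\xi\in(0,1)$, some mechanism $\mathcal N$ with budget at most $\varepsilon_{\rm loc}(\mathcal M)+\ln(22/\xi^2)$ satisfies $\mathrm{RAD}_T(\mathcal N_b)\ge(1-\xi)\mathrm{RAD}_T(\mathcal M_b)$ for all $T$ and $b$.*

The dominating mechanism does not know which position is under attack. We therefore construct a transformation that acts on one output distribution at a time.

**Lemma 5 (Universal transformation).** *For every finite $\Theta$ and $\varepsilon>0$, there is a map $G$ from distributions on $\Theta$ to distributions on another, possibly infinite, space with these properties.*

- *(a) $G(p)\le e^{\Gamma(\varepsilon)}G(p')$ for all $p,p'$.*
- *(b) For every channel $P$ with $\varepsilon_{\rm RAD}(P)\le\varepsilon$, the channel $z\mapsto G(P_z)$ emulates $P$ at strength at least $1$.*
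- *(c) $\mathrm{TV}(G(p),G(p'))\le6\,\mathrm{TV}(p,p')$ for all $p,p'$.*

*Proof.* Give $\Omega=\Theta\times[0,1]$ the product of counting and Lebesgue measure, and let $A_p=\{(\theta,r):r<p(\theta)\}$. Then $|A_p|=1$ and $|A_p\triangle A_{p'}|=2\,\mathrm{TV}(p,p')$.

Fix $P$ as in (b). We may assume that its rows are not all equal, since (b) is otherwise trivial. Write
$$A_z=A_{P_z},\qquad I=\bigcap_zA_z,\qquad O=\bigcup_zA_z,\qquad B=O\setminus I.$$
For every $z$, we have $|A_z\setminus I|=1-\tau$ and $|O\setminus A_z|=U-1$. The kernel in (b), which we call the *decoder*, may use $I$ and $O$. The map $G$ may not.

Suppose that a decoder selects a point of $B$ with density $d_1$ on $A_z\setminus I$ and density $d_0$ on $O\setminus A_z$, where $d_0,d_1$ do not depend on $z$. It outputs the first coordinate of that point, or a fixed symbol if it selects nothing. The probability of selecting nothing does not depend on $z$. The probability of selecting a point with first coordinate $\theta$ is
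$$d_1\bigl(P(\theta\mid z)-\underline P(\theta)\bigr)+d_0\bigl(\overline P(\theta)-P(\theta\mid z)\bigr).$$
Such a decoder therefore has strength $d_1-d_0$.

*Small budgets.* Let $\varepsilon\le1/4$, $t=1/(e^\varepsilon-1)$ and $\beta=e/t<1$. To sample $G(p)$, draw a Poisson process $\Pi$ of rate $t$ on $\Omega$. Release $\Pi$ together with the parity of $\#(\Pi\cap A_p)$, flipped with probability $(1-\beta)/2$.

All log-likelihood ratios are at most $\ln\frac{1+\beta}{1-\beta}$. This is a convex function of $\varepsilon$ that vanishes at $0$ and is below $2.06$ at $1/4$. It is thus at most $9\varepsilon$, which proves (a).

The decoder subtracts the parity of $\#(\Pi\cap I)$ from the released bit. If the result is one and $\Pi$ has exactly one point in $B$, it selects that point. Then
$$d_1=te^{-t|B|}\frac{1+\beta}2,\qquad d_0=te^{-t|B|}\frac{1-\beta}2.$$
Since $|B|=U-\tau\le e^\varepsilon-1$, the strength is at least $\beta t/e=1$. This proves (b).

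The parities for $p$ and $p'$ can differ only if $\Pi$ meets $A_p\triangle A_{p'}$. This gives (c) with constant $2\beta t=2e<6$.

*A construction for large budgets.* Fix $x,y\in(0,\frac12]$ and $f\in(0,1)$. Define $G_{x,y,f}(p)$ as follows. With probability $f$, release two independent Poisson processes on $\Omega$, of rates $x$ and $y$. Otherwise, release such a pair conditioned on each process having exactly one point in $A_p$.

The conditioning event has probability $xye^{-x-y}$. The density of $G_{x,y,f}(p)$ with respect to the unconditioned pair therefore lies between $f$ and $e^{x+y}/(xy)$. All likelihood ratios are at most
$$\frac{e}{fxy}.\tag{7}$$

A conditioned process of rate $x$ consists of one uniform point of $A_p$ and an independent Poisson process outside $A_p$. Replacing $p$ by $p'$ changes its law by at most $(1+2x)\mathrm{TV}(p,p')$. So (c) holds with constant $4$.

The decoder selects uniformly among the points of the first process that lie in $B$. If there are none, it does the same with the second process. The unconditioned branch contributes a term independent of $z$, so consider the conditioned branch.

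Put $u=U-1$. The number $J$ of points of the first process in $O\setminus A_z$ is Poisson with mean $xu$. The density of selection from this process on $A_z\setminus I$ is
$$h=\mathbb E\frac1{1+J}=\frac{1-e^{-xu}}{xu}\ge\frac1{1+xu}.$$
On $O\setminus A_z$, the density is constant, independent of $z$, and at most $\Pr[J\ge1]/u=xh$. The strength $\sigma_x$ of one process therefore satisfies
$$\sigma_x\ge\frac{1-x}{1+xu}\ge1-xU.$$
The first process has no point in $B$ with probability $\tau e^{-xu}$, again independently of $z$. Hence the total strength is
$$\rho=(1-f)\bigl(\sigma_x+\tau e^{-xu}\sigma_y\bigr)\ge(1-f)(1-xU)(1+\tau\sigma_y).\tag{8}$$

*Choice of parameters.* Let $\Lambda=e^\varepsilon$, so that $U\le\Lambda\tau$, and let $w=1/(2\sqrt\Lambda)$. Let $G$ use the following two parameter sets with probabilities $1-w$ and $w$, and announce which one it used.

1. Take $(x,y,f)=\bigl(\frac w{6\Lambda},\frac12,\frac1{6\Lambda}\bigr)$. Here $xU\le w\tau/6$ and $\tau\sigma_y\ge\tau/(1+U)\ge1/(2\Lambda)$. By (8),
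$$\rho_1\ge\Bigl(1-\frac1{6\Lambda}-\frac{w\tau}6\Bigr)\Bigl(1+\frac1{2\Lambda}\Bigr)\ge1+\frac1{4\Lambda}-\frac{w\tau}4.$$
2. Take $(x,y,f)=\bigl(\frac1{8\Lambda},\frac1{2\Lambda},\frac1{5\sqrt\Lambda}\bigr)$. Here $xU\le\tau/8$ and $\sigma_y\ge1/2$. By (8),
$$\rho_2\ge(1-f)\Bigl(1+\frac\tau4\Bigr)\ge1+\frac\tau4-\frac1{4\sqrt\Lambda}.$$

Since $w\le1/2$, the mixture has strength
$$(1-w)\rho_1+w\rho_2\ge1+\frac{1-w}{4\Lambda}-\frac1{8\Lambda}\ge1.$$
The ratios (7) are $144e\Lambda^{5/2}$ and $80e\Lambda^{5/2}$, both below $e^6\Lambda^{5/2}$. Properties (a) and (c) pass to the mixture. ∎

*Proof of Theorem 4.* Put $\varepsilon=\varepsilon_{\rm loc}(\mathcal M)$. If $\varepsilon=0$, then $\mathcal M$ is constant, and if $\varepsilon=\infty$ there is nothing to prove.

Otherwise, on input $D$, draw one sample from $G(p)$, where $p$ is the law of $\mathcal M(D)$. Apply the decoder of every background to this sample, and let $\mathcal N(D)$ be the resulting finite tuple. By Lemma 5(a) and post-processing, $\mathcal N$ is $\Gamma(\varepsilon)$-DP. By Lemma 5(b) and (4), $\mathcal N_b$ dominates $\mathcal M_b$ for every $b$.

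For the last claim, use $G_{x,y,f}$ with $(x,y,f)=(\xi e^{-\varepsilon}/2,\,1/2,\,\xi/2)$. By (8), its strength is at least $(1-\xi/2)^2\ge1-\xi$. The ratio (7) is at most $22e^\varepsilon/\xi^2$. ∎

The privacy inequality for $\mathcal N$ holds for *all pairs* of datasets. So $\mathcal N$ reveals a bounded amount about the whole dataset, however large $n$ is, and still allows every advantage that $\mathcal M$ allows.

The construction also covers approximate DP, up to an additive error.

**Corollary 6.** *Let $\varepsilon>0$, and suppose that every $\mathcal M_b$ is dominated by some $(\varepsilon,\delta)$-DP channel. Then some pure $\Gamma(2\varepsilon)$-DP mechanism $\mathcal N$ satisfies*
$$\mathrm{RAD}_T(\mathcal M_b)\le\mathrm{RAD}_T(\mathcal N_b)+14\delta\qquad\text{for all }T,b.$$

*Proof.* By Theorem 1, $P=\mathcal M_b$ has an $(\varepsilon,\delta)$-DP shift $Q$ on the same output set. Fix $z_0$, and define
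$$H=P_{z_0}+(e^\varepsilon-1)Q_{z_0},\qquad L=\bigl(P_{z_0}-(1-e^{-\varepsilon})Q_{z_0}\bigr)_+.$$
Then $L\le P_{z_0}\le H$. The mass of $H$ is $e^\varepsilon$, and that of $L$ is at least $e^{-\varepsilon}$. Since $P_z-P_{z_0}=Q_z-Q_{z_0}$, both $(P_z-H)_+$ and $(L-P_z)_+$ have mass at most $\delta$.

We now truncate, as is usual when passing from approximate to pure local DP (cf. [20]). Clip $P_z$ to $[L,H]$, and then restore its total mass within these limits. The resulting distribution $P'_z$ is within total variation $\delta$ of $P_z$. Theorem 3 gives $\varepsilon_{\rm RAD}(P')\le2\varepsilon$.

Construct $\mathcal N$ as before, with parameter $2\varepsilon$, using for each background the decoder $K$ of its channel $P'$. By Lemma 5(c), $G(P_z)K$ and $G(P'_z)K$ are within total variation $6\delta$. Two applications of (2) give a total error of $2\delta+12\delta$. ∎

By Theorem 4, an auditor with fixed relative precision gains only an additive constant from combining backgrounds. With exact advantages, the gain can be multiplicative.

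**Theorem 7 (Backgrounds can double the certifiable budget).** *There are mechanisms with arbitrarily large finite $\varepsilon_{\rm loc}$ and*
$$\varepsilon_{\rm all}\ge2\varepsilon_{\rm loc}-7.$$

The proof is in Appendix A.

## 7. Conclusion

On one background, the subtraction that protects RAD against imputation discards exactly the input-independent shifts of a mechanism. The remaining information certifies the budget $\ln(U/\tau)$ and no more. Adding an exclusion attack to the reconstruction attack of [1] attains this value. RAD constraints that admit any informative channel also admit one with no finite budget, so a DP guarantee has to be imposed separately.

Combining backgrounds gains at most a constant factor. We have not determined the best constant. For large budgets, Theorems 4 and 7 place it between $2$ and $5/2$.

## References

1. P. Guerra-Balboa, A. Sauer, H. H. Arcolezi, T. Strufe. Understanding disclosure risk in differential privacy with applications to noise calibration and auditing. PVLDB, 2026. arXiv:2603.12142.
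2. S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. CSF, 2018.
3. B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
4. B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. NeurIPS, 2025.
5. M. Swanberg et al. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.
6. K. Chatzikokolakis, G. Cherubin, C. Palamidessi, C. Troncoso. Bayes security: A not so average metric. CSF, 2023.
7. M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: How private is private SGD? NeurIPS, 2020.
8. H. H. Arcolezi, S. Gambs. Revealing the true cost of locally differentially private protocols: An auditing perspective. PoPETs, 2024.
9. D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
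10. R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova. Beyond epsilon: A principled QIF framework for local differential privacy. arXiv:2605.26465.
11. I. Issa, A. B. Wagner, S. Kamath. An operational approach to information leakage. IEEE Trans. Inf. Theory, 2020.
12. A. Makur, J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475.
13. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
14. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
15. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
16. E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
17. M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
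18. Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024.
19. A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
20. M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.

## Appendix A. Proof of Theorem 7

We color the datasets so that each background sees at most three colors, while a dominating mechanism must effectively separate all pairs of many colors.

Fix $R\ge1$. Put $\tau_0=1/(9\sqrt R)$ and $k=\lceil4\sqrt R\rceil$, and choose $n$ with $17R^3/\sqrt{n-1}\le1/4$. We let $m\to\infty$. All implicit constants and $o(1)$ terms depend only on $R,k,n$ and $m$.

### A.1. The Mechanism

A *line in direction $i$* is the set of $m$ datasets obtained by varying $z_i$ over a fixed background. Independently give each line in direction $1$ a uniformly random one-element subset of $[k]$ as its label. Give each other line a uniformly random two-element subset.

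Let $t_i(D)$ be the label of the line through $D$ in direction $i$. It does not depend on $z_i$. The sets
$$X_a=\{D:a\in t_i(D)\text{ for all }i\},\qquad a\in[k],$$
are disjoint. Give color $a$ to $X_a$ and color $0$ to all remaining datasets. Let $\mathcal M$ output $\bot$ with probability $\tau_0$, and the color otherwise. Each line has at most three colors, so Theorem 3 gives
$$\varepsilon_{\rm loc}(\mathcal M)\le\ln(3/\tau_0)=\ln(27\sqrt R).\tag{9}$$

A *cylinder product* on the lines in direction $i$ is a function $\prod_{l\ne i}v_l$, where each $v_l$ takes values in $[-1,1]$ and does not depend on $z_l$. Fix labels with the following two properties.

- **(P1)** Every line whose label contains $a$ has $(c_i+o(1))m$ points in $X_a$. Here $c_i>0$ depends only on its direction $i$.
- **(P2)** For every $i\ge2$, every pair $J\subset[k]$ and every cylinder product $v$, the average over lines in direction $i$ satisfies
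$$\mathbb E\Bigl[\Bigl(\mathbf 1\{t_i=J\}-\tbinom k2^{-1}\Bigr)v\Bigr]=O(m^{-1/2}).$$

Both hold with probability tending to one, by Hoeffding's inequality and a union bound. For (P1), the other lines through the $m$ points of a given line are all distinct. For (P2), it suffices to consider sign-valued factors. There are at most $2^{nm^{n-2}}$ choices of these, against $m^{n-1}$ independent labels.

By (P1), some line has at least two colors, so $\varepsilon_{\rm loc}\ge\ln(1/\tau_0)$. It remains to show that no $(\ln R)$-DP mechanism dominates $\mathcal M$ on every background. Together with (9), this gives the theorem, since $2\ln27<7$.

### A.2. Approximating Line Averages

Let $F:\mathcal Z^n\to(0,1]$ have maximum $1$ and ratio at most $R$ between neighbors. Then $F\ge R^{-n}$. Write $\mathbb E_a$ for the average over $X_a$, and set $\bar F=k^{-1}\sum_a\mathbb E_aF$.

For a line in direction $i\ge2$, let $f_{a,i}$ be the average of $F$ over its points in $X_a$. Set $f_{a,i}=0$ if $a\notin t_i$. Put $\chi_{a,i}=\frac k2\mathbf 1\{a\in t_i\}$.

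Given a partition of the lines in direction $i$, let $g_{a,i}\ge0$ be the average of $\chi_{a,i}f_{a,i}$ on each cell. Call a function *simple* if it is a cylinder product times a $[-1,1]$-valued function that is constant on cells.

Start from the trivial partition, and let $\zeta=(\ln m)^{-1/4}$. Suppose that some $a$ and some simple $v$ satisfy
$$\bigl|\mathbb E[(\chi_{a,i}f_{a,i}-g_{a,i})v]\bigr|>\zeta.$$
The cylinder factors of $v$ may be taken sign-valued. Refining the partition by these factors increases the bounded quantity $\sum_a\mathbb Eg_{a,i}^2$ by more than $\zeta^2$. The process therefore stops after $O(\zeta^{-2})$ steps, with $m^{o(1)}$ cells.

The indicator of each cell is a cylinder product. Hence (P2) holds for all simple functions, with error $o(1)$.

Fix $a$, and write $d_i=f_{a,i}-g_{a,i}$. The identity
$$\chi_{a,i}d_i=(\chi_{a,i}f_{a,i}-g_{a,i})-(\chi_{a,i}-1)g_{a,i}$$
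shows that $\mathbb E[\chi_{a,i}d_iv]=o(1)$ for every simple $v$. For fixed $z_i$, the function $\prod_{l\ne i}\mathbf 1\{a\in t_l\}$ is a cylinder product. Also, the density of $X_a$ is bounded below. Consequently,
$$\mathbb E_a[d_iV]=o(1)\tag{10}$$
whenever $V$ is, for each fixed $z_i$, a bounded multiple of a simple function.

Let $W(D)$ be the value of $F$ after resetting $z_1$ to a fixed record. Let $W_i(D)$ be its value after resetting both $z_1$ and $z_i$. The ratios $F/W$ and $W/W_i$ lie in $[1/R,R]$. Define
$$Y=\sum_{i\ge2}\frac{d_i}{W_i},\qquad S=\sum_{i\ge2}\mathbb E_a\frac{d_i^2}{W_i}.$$

Averaging $F$ along direction $i$, and using (10) with $V=g_{a,i}/W_i$, gives $\mathbb E_a[FY]=S+o(1)$.

For distinct $i,j\ge2$, (10) also applies to $V=(W/W_i)(d_j/W_j)$, whose two factors do not depend on $z_1$ and $z_j$, respectively. So the cross terms of $\mathbb E_a[WY^2]$ are $o(1)$, and $\mathbb E_a[WY^2]\le RS+o(1)$. By Cauchy–Schwarz,
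$$S+o(1)\le\bigl(\mathbb E_a[F^2/W]\;\mathbb E_a[WY^2]\bigr)^{1/2}\le\bigl(R\,\mathbb E_aF\,(RS+o(1))\bigr)^{1/2}.$$
Thus $S\le R^2\mathbb E_aF+o(1)$. Since $W_i\le R^2F$, a second application of Cauchy–Schwarz yields
$$\frac1{n-1}\sum_{i\ge2}\mathbb E_a|f_{a,i}-g_{a,i}|\le\frac{R^2}{\sqrt{n-1}}\,\mathbb E_aF+o(1).\tag{11}$$

### A.3. The Overlap Bound

Let $X,X'$ be independent, identically distributed, bounded and nonnegative, with median $\mu$. Then $\mathbb E\min(X,X')\ge\mu/4$, and Cauchy–Schwarz gives
$$\mathbb E\min(X,R\mu)=\int_0^{R\mu}\Pr[X>r]\,dr\le\sqrt{R\mu\,\mathbb E\min(X,X')}\le2\sqrt R\,\mathbb E\min(X,X').$$
Also $\mathbb E(X-R\mu)_+\le2\,\mathbb E(X-RX')_+$. Adding these inequalities,
$$\mathbb EX\le2\sqrt R\,\mathbb E\min(X,X')+2\,\mathbb E(X-RX')_+.$$

Apply this to two independent uniformly chosen entries of a nonnegative vector $(g_1,\dots,g_k)$. Equal indices contribute at most $(2\sqrt R/k)\mathbb EX\le\mathbb EX/2$ to the right side. Hence the function
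$$\Psi(x,y)=4\sqrt R\min(x,y)+4(x-Ry)_+-x$$
has nonnegative average over the pairs $(g_a,g_b)$ with $a\ne b$.

Now choose uniformly a direction $i\ge2$, a line in that direction, and an ordering $(a,b)$ of its label. The $g_{a,i}$ are constant on cells, so (P2) for simple functions gives
$$\mathbb E\,\Psi(g_{a,i},g_{b,i})\ge-o(1).$$
By (P1), (P2) and (11),
$$\mathbb Ef_{a,i}=\bar F+o(1),\qquad\mathbb E|f_{a,i}-g_{a,i}|\le\frac{R^2\bar F}{\sqrt{n-1}}+o(1),$$
and the same holds for $b$. The Lipschitz constants of $\Psi$ in its two arguments sum to at most $17R$. By the choice of $n$,
$$\mathbb E\,\Psi(f_{a,i},f_{b,i})\ge-\bar F/4-o(1).$$

All points of a line are neighbors, so $f_{a,i}\le Rf_{b,i}$ and the middle term of $\Psi$ vanishes. Since $\bar F\ge R^{-n}$, for all sufficiently large $m$ and every $F$ as above,
$$\mathbb E\min(f_{a,i},f_{b,i})\ge\frac{\bar F}{8\sqrt R}.\tag{12}$$

Finally, suppose that a $(\ln R)$-DP mechanism $\mathcal N$ dominates $\mathcal M$ on every background. Inequality (12) is homogeneous, so it applies to $F(D)=\Pr[\mathcal N(D)=\theta]$ for each output $\theta$. Sum it over $\theta$. The right side becomes $1/(8\sqrt R)$.

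On each line, the left side becomes one minus the total variation between the average outputs of $\mathcal N$ on colors $a$ and $b$. For $\mathcal M$, that total variation is $1-\tau_0$. Shifts preserve it and post-processing cannot increase it, so by Corollary 2 it is at least $1-\tau_0$ for $\mathcal N$. Therefore
$$\frac1{9\sqrt R}=\tau_0\ge\frac1{8\sqrt R},$$
a contradiction. ∎
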